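# The Price of Routing: Memory and Approximation Thresholds for Online Adapter Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge LLM server keeps $K$ of its $N$ LoRA adapters in fast memory, pays $\gamma$ for each admission, and may route a request to any adapter that serves it well. In ordinary caching, a working set that fits in memory is learned with $K$ admissions. We show that routing raises this cost from linear to quadratic, even when all adapter qualities are known and computation is unlimited. There are request streams, with context dimension and $\log N$ both $K^{o(1)}$, that some fixed $K$ adapters serve perfectly, yet every online policy loses $\gamma K^{2-o(1)}$ within $\gamma K^2$ rounds. The exponent is optimal. We then determine what restores fast learning. The quadratic loss persists with $o(K\log K)$ slots, and becomes nearly linear with $O(K\log K)$ slots on polynomial horizons. Every fraction below $1-1/e$ of the best caching benefit is attainable with additive loss $O(K\log N)$, while every fraction above $1-1/e$ requires polynomially more. The same method gives minimax regret $K^{1\pm o(1)}\sqrt{\gamma T}$ for long horizons $T$ and $\log N=K^{o(1)}$, compared with roughly $\sqrt{\gamma KT}$ without routing. All lower bounds are unconditional and come from a reduction from private information retrieval.

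## 1 Introduction

A server that specializes one base model through a library of adapters can keep only a few of them in fast memory. Li and Li [21] model the resulting control problem. A cache controller chooses $K$ resident adapters and pays for each admission. A router sends each request to an adapter, whose quality is linear in a $d$-dimensional context, and pays a penalty if that adapter is not resident. For i.i.d. contexts satisfying cacheability conditions, they obtain regret $\widetilde O(d\sqrt{NT}+\sqrt{KT})$ against the best fixed cache. For arbitrary contexts their bound is linear in $T$. They attribute this to the difficulty of identifying the cache, but prove no lower bound.

Ordinary caching suggests that identification should be cheap. If the working set fits in memory, it suffices to load each item at its first miss. On general streams with unit switching cost, Daniely and Mansour [10] obtained regret $\widetilde O(K\sqrt T)$. Mukhopadhyay and Sinha [23] improved this to the optimal $\widetilde O(\sqrt{KT})$.

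That improvement uses the fact that a request names one item. With routing, a request may be served equally well by many adapters, and it does not reveal which of them belongs in the cache. The best guarantee we know of then comes from treating every possible cache as an expert and reloading the whole cache at each change. It needs about $K^2$ requests to become useful, whereas ordinary caching needs about $K$. This leaves a basic question about joint caching and routing:

> *Does the freedom to route make the right resident set harder to learn, and if so, how much memory must be added, or how much benefit given up, to make learning fast again?*

We show that the quadratic cost is real and locate both thresholds.

The obstacle to a lower bound is that a policy need not move to the right cache. It can patch its current cache with a few adapters that handle the current traffic. A hard stream must reveal the right cache a little at a time, and make each revelation expensive to act on.

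Private information retrieval (PIR) supplies such a stream. The right cache stores the servers' answers to all possible queries about a hidden database. A burst of requests runs every execution of the protocol for one record. Because the queries are uniformly distributed, each adapter matters in only one execution, so patching does not pay. The database can have nearly $K$ records, and each record costs the policy nearly $\gamma K$.

We make three contributions.

- **A memory threshold.** On streams that $K$ adapters serve perfectly, the optimal loss is $\gamma K^{2\pm o(1)}$ with $o(K\log K)$ slots. On polynomial horizons, $O(K\log K)$ slots reduce it to $\gamma K^{1+o(1)}$ (Theorem 1).
- **An approximation threshold.** With $\beta K$ slots, the fractions of the best benefit attainable with additive loss $O(K\log N)$ have supremum exactly $1-e^{-\beta}$. No complexity assumption is involved (Theorem 2).
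- **The regret exponent.** The generic $K\sqrt{\gamma T}$ bound is optimal up to a factor $K^{o(1)}$. Even for $N\le K\log_2K$, the i.i.d. rate of [21] cannot be extended to arbitrary streams (Theorem 3).

The tight exponents are for libraries with $\log N=K^{o(1)}$, which may be superpolynomial in $K$. For nearly linear libraries our separations are superpolylogarithmic.

## 2 System Model

We use the model of [21] with known qualities. The library is $\mathcal M=\{1,\dots,N\}$. Adapter $a$ has a parameter $\theta_a\in\mathbb R^d$ with $\|\theta_a\|_2\le1$ and a cold-path penalty $\alpha\lambda_a>0$. In round $t$ the policy chooses a cache $C_t$ and then sees a context $x_t$ with $\|x_t\|_2\le1$. The stream is fixed in advance, and policies may be randomized.

**Reward model.** Optimal routing under cache $C$ earns
$$F_t(C)=\max_{a\in\mathcal M}\bigl[\langle\theta_a,x_t\rangle-\alpha\lambda_a\mathbf 1\{a\notin C\}\bigr].$$
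This lies in $[-1,1]$ when $C$ is nonempty. The policy's net reward is
$$\mathrm{Net}(T)=\sum_{t=1}^TF_t(C_t)-\gamma\sum_{t=2}^T|C_t\setminus C_{t-1}|.$$
A policy *with $\beta K$ slots* satisfies $|C_t|\le\beta K$, where $\beta\ge1$. In upper bounds we take $\beta K$ to be an integer.

**Benchmark and regret.** The benchmark always has $K$ slots:
$$R^\star(T)=\max_{|C|=K}\sum_tF_t(C),\qquad \mathrm{Regret}(T)=R^\star(T)-\mathrm{Net}(T).$$
A stream is *perfectly cacheable* if some set of $K$ adapters contains a maximizer of $\langle\theta_a,x_t\rangle$ for every $t$. For approximation ratios we measure the benefit over an empty cache:
$$\mathrm{OPT}=R^\star(T)-\sum_tF_t(\emptyset),\qquad \mathrm{ALG}=\mathrm{Net}(T)-\sum_tF_t(\emptyset).$$

Our lower bounds also apply to policies that must estimate the $\theta_a$ or that update only at epoch boundaries. Our upper bounds use known qualities.

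## 3 Algorithms

The upper bounds use standard ideas, and we include them to show that the thresholds are exact. Both controllers rest on lazily sampled exponential weights [14, 17].

> **Algorithm 1: LazyWeights.** Input: a finite set $\mathcal X$, a number of samples, and $\eta\in(0,1]$.
>
> 1. Let $\pi_1$ be uniform on $\mathcal X$. Draw the samples independently from $\pi_1$.
> 2. After round $t$, receive gains $g_t\in[0,1]^{\mathcal X}$. Set $Z_t=\sum_a\pi_t(a)e^{\eta g_t(a)}$ and $\pi_{t+1}(a)=\pi_t(a)e^{\eta g_t(a)}/Z_t$.
> 3. Independently keep each sample with probability $1/Z_t$. Otherwise redraw it with probabilities proportional to $\pi_t(a)(e^{\eta g_t(a)}-1)$.

### 3.1 WholeCache: One Expert per Resident Set

WholeCache runs Algorithm 1 with one sample. The set $\mathcal X$ consists of all caches of size $K$, and $g_t(C)=(1+F_t(C))/2$. A redraw may cost $\gamma K$.

### 3.2 SlotCache: Independent Slots

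SlotCache runs Algorithm 1 on $\mathcal X=\mathcal M$ with $\beta K$ samples and keeps the sampled adapters resident. It has a parameter $\kappa$ and receives values $v_t\in[0,1]^{\mathcal M}$, specified in Appendix B. Its gains are
$$g_t(a)=(v_t(a)-\tau_t)_+,\qquad \tau_t=\min\{\tau\ge0:\pi_t(v_t>\tau)\le1/\kappa\}.$$
Thus it promotes adapters that do well where the current distribution does poorly. It runs in polynomial time and combines Winnow [22] with the usual concave relaxation of coverage [24–26].

## 4 Regret Analysis

Fix a constant $c_0>0$ and assume $\gamma\ge c_0$. Asymptotic notation refers to $K\to\infty$ and is uniform in $\gamma$ and $T$. The lower bounds in Theorems 1 and 3 hold for any penalties with $\alpha\lambda_a\ge c_0$.

### 4.1 The Memory Threshold

We begin with streams for which the benchmark never needs the cold path.

**Theorem 1 (Memory threshold).** *Consider perfectly cacheable streams.*

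*(a) Let $1\le\beta=o(\log K)$. For every large $K$ there is a library with $d,\log N\le K^{o(1)}$ such that, for every $T$, every policy with $\beta K$ slots has*
$$\mathbb E\,\mathrm{Regret}(T)\ge K^{-o(1)}\min\{T,\gamma K^2\}$$
*on some such stream.*

*(b) For every library, some policy with $K$ slots has $\mathbb E\,\mathrm{Regret}(T)\le(2+\gamma K)K\ln N$.*

*(c) For every library, SlotCache with $\beta K$ slots has*
$$\mathbb E\,\mathrm{Regret}(T)\le\underbrace{(16+4\beta\gamma)K\ln N}_{\text{learning}}+\underbrace{2Te^{-\beta/2}}_{\text{sampling}}.$$

**Implications.** Take $\gamma$ constant, $T=K^2$ and $\log N=K^{o(1)}$.

▷ **Below the threshold:** with $o(K\log K)$ slots the regret is $T^{1-o(1)}$. Almost nothing is learned, although a perfect cache exists.

▷ **Above the threshold:** with $\lceil4K\ln K\rceil$ slots the regret is $K^{1+o(1)}$, essentially the cost of filling the cache once.

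▷ **Source of the difficulty:** routing and admission costs are hard only in combination. If each request names one adapter, the loss is $O(K)$. If admissions are free, the proof of (b) gives $2K\ln N$.

**Remark 1 (Why the usual switching lower bounds do not apply).** Those bounds repeat a random loss over a block too short for a switch to pay off [3]. To charge $\gamma K$ per switch, one would like the candidate caches to be far apart. Distance alone does not suffice, because the policy may use caches that are not candidates. Every small set of adapters must have little value during a block. This is a local decodability requirement.

**Proof sketch.** An adapter is a possible answer of one server to one query. A request chooses an execution for the current record and guesses a parity of each server's share. The guesses are made inconsistent with the record, so some true answer always refutes its guess. Adapters that refute a guess serve the request. A cache chosen before the record is revealed fails to refute any guess with probability $K^{-o(1)}$, provided $\beta=o(\log K)$. Appendix D gives the proof.

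### 4.2 The Approximation Threshold

A second way to avoid the quadratic cost is to settle for a fraction of the best benefit.

**Theorem 2 (Approximation threshold).** *Fix $\beta\ge1$ and $\delta\in(0,1/2]$.*

*(a) On every instance, SlotCache with $\beta K$ slots satisfies*
$$\mathbb E\,\mathrm{ALG}\ge(1-e^{-\beta}-\delta)\,\mathrm{OPT}-\frac{(\alpha\lambda_{\max}+2\beta\gamma)K\ln N}{\delta}.$$

*(b) For infinitely many $K$ there is a library with $\alpha\lambda_{\max}\le\gamma$, and a random stream on which $\mathrm{OPT}$ is constant, such that every policy with $\beta K$ slots has*
$$\mathbb E\,\mathrm{ALG}\le(1-e^{-\beta}+\delta)\,\mathrm{OPT}.$$
*The instances can be chosen to have either of the following properties:*

- *(i) $\mathrm{OPT}\ge\gamma K^{1+c}\log N$, where $c=c(\beta,\delta)>0$;*
- *(ii) $N=K^{1+o(1)}$, $d=(\log K)^{O(1)}$ and $\mathrm{OPT}\ge\gamma K(\log N)^{\omega(1)}$.*

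**Implications.** By (b), a guarantee $\mathbb E\,\mathrm{ALG}\ge(1-e^{-\beta}+2\delta)\mathrm{OPT}-\Gamma$ forces $\Gamma\ge\delta\gamma K^{1+c}\log N$. The additive loss therefore jumps by a polynomial factor at $1-e^{-\beta}$. For $\beta=1$ this is the constant in Feige's hardness theorem for maximum coverage [13]. Here it limits the speed of learning for policies with unlimited computation.

**Practical guidance.** An exact cache optimizer cannot improve on SlotCache's worst-case ratio while keeping its short warm-up. An improvement requires more memory, a longer horizon, or assumptions on the workload such as those of [21].

**Proof sketch.** We use protocols in which any two servers determine the record. Given the record, all true answers yield the same label. A random coloring of labels then makes exactly one of them acceptable. Answers chosen without knowing the record yield different labels at different servers, so they behave like independent samples. Appendix E gives the proof.

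### 4.3 Minimax Regret on Arbitrary Streams

We finally drop perfect cacheability and give the policy $K$ slots.

**Theorem 3 (Minimax regret).** *Let $\beta=1$.*

*(a) For every library and $T$, some policy has $\mathbb E\,\mathrm{Regret}(T)\le4\sqrt{(1+\gamma K)KT\ln N}$ on every stream.*

*(b) For every large $K$ and every $T\ge\gamma K^2$, there is a library with $d,\log N\le K^{o(1)}$ on which every policy has, for some stream,*
$$\mathbb E\,\mathrm{Regret}(T)\ge K^{1-o(1)}\sqrt{\gamma T}.$$

*(c) There is an absolute $c>0$ such that, for infinitely many $K$, some library with $N\le K\log_2K$ and $d=(\log K)^{O(1)}$ forces expected regret at least $K^{c/\log\log K}\sqrt{\gamma KT}$ for every $T\ge\gamma K^2$.*

**Implications.** Parts (a) and (b) show that reloading the whole cache at each change is essentially optimal. The $\sqrt K$ improvement of [23] has no analogue under routing. In (c), take constant costs and $T$ polynomial in $K$. The regret then exceeds $d\sqrt{NT}+\sqrt{KT}$ by more than any polylogarithmic factor.

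**Remark 2 (Small libraries and coding theory).** Suppose the additive schemes of Appendix C exist with constantly many servers, constant answer length and polynomially many queries. These would be constant-query locally decodable codes of polynomial length [18]. Inequality (3) in Appendix F would then give regret $N^{1/2+\Omega(1)}\sqrt{\gamma T}$ in polylogarithmic dimension. An upper bound of $N^{1/2+o(1)}\mathrm{poly}(d)\sqrt{\gamma T}$ would therefore exclude such codes, which to our knowledge is an open problem.

## 5 Related Work

**Adapter and similarity caching.** The model is due to Li and Li [21]. Concave relaxations give $(1-1/e)$-regret guarantees for network caching [24], similarity caching [25] and related submodular objectives [26]. Theorem 2(a) is a guarantee of this kind. The new part of Theorem 2 is its unconditional converse.

**Switching costs.** Lazy expert algorithms go back to [14, 17] and were applied to paging in [10]. For ordinary caching, [23] matches the $\Omega(\sqrt{KT})$ lower bound of [5] up to logarithms. Clustering with movement costs is studied in [8, 9], and competitive ratios for set requests in [16]. Those works give multiplicative cost guarantees, whereas our lower bounds concern the additive loss against a fixed cache.

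**Online covering.** The logarithmic oversampling in Theorem 1(c) is familiar from online set cover [2]. The coloring in Theorem 2 is Feige's partition system [13], which was adapted to a computational online lower bound in [20]. Information-theoretic lower bounds are known for online set cover [11] and, at $1-1/e$, for the submodular secretary problem [1]. Decisions in those problems are irrevocable. Our policies may evict and reload adapters.

**Private information retrieval.** PIR was introduced in [7]. The protocols we use are known or are small variants of known ones. They come from short-query protocols [4], derivative-based PIR and multiplicity codes [19, 27], and the Dvir–Gopi protocol [12]. Protocols with less communication have recently appeared [28]; we do not need them. The closest idea to our reduction is the equivalence between locally decodable codes and poorly concentrated smooth functions, due to Briët, Dvir and Gopi [6]. We need in addition that the functions be realized by routing, in low dimension, and that they control every cache, including oversized ones.

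## 6 Conclusion

Routing makes the cost of learning a cache quadratic in its size. A logarithmic factor of extra memory removes this cost on perfectly cacheable streams of polynomial length, and so does giving up slightly more than a $1/e$ fraction of the benefit. Neither concession can be reduced, the first in order of magnitude and the second in its constant. These are worst-case results, and we do not claim that the hard streams resemble measured traffic. Whether the separation is polynomial for libraries of polynomial size remains open.

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.

[3] J. Altschuler, K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

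[4] L. Babai, A. Gál, P. Kimmel, S. Lokam. Communication complexity of simultaneous messages. *SIAM J. Comput.*, 2003.

[5] R. Bhattacharjee, S. Banerjee, A. Sinha. Fundamental limits on the regret of online network-caching. *SIGMETRICS*, 2020.

[6] J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *ITCS*, 2017.

[7] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. *J. ACM*, 1998.

[8] D. Christou, S. Skoulakis, V. Cevher. Efficient online clustering with moving costs. *NeurIPS*, 2023.

[9] C. Coester, Y. Huang, M. Mitzenmacher. Competitive online clustering with movement cost. arXiv:2610.22824, 2026.

[10] A. Daniely, Y. Mansour. Competitive ratio vs regret minimization: achieving the best of both worlds. *ALT*, 2019.

[11] I. Doron-Arad, J. Naor. A tight $\widetilde\Omega(\sqrt m)$ information-theoretic lower bound for randomized online set cover. arXiv:2609.12183, 2026.

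[12] Z. Dvir, S. Gopi. 2-server PIR with subpolynomial communication. *J. ACM*, 2016.

[13] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.

[14] S. Geulen, B. Vöcking, M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

[15] V. Grolmusz. Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. *Combinatorica*, 2000.

[16] J. Hwang. Tight bounds for randomized generalized $k$-server on uniform metrics. arXiv:2610.37192, 2026.

[17] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[18] J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

[19] S. Kopparty, S. Saraf, S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 2014.

[20] S. Korman. On the use of randomization in the online set cover problem. M.Sc. thesis, Weizmann Institute, 2004.

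[21] S. Li, J. Li. POLAR: Online learning for LoRA adapter caching and routing in edge LLM serving. arXiv:2604.16583, 2026.

[22] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[23] S. Mukhopadhyay, A. Sinha. Online caching with optimal switching regret. arXiv:2101.07043, 2021.

[24] D. Paria, A. Sinha. LeadCache: Regret-optimal caching in networks. *NeurIPS*, 2021.

[25] T. Si Salem, G. Neglia, D. Carra. Ascent similarity caching with approximate indexes. *IEEE/ACM Trans. Netw.*, 2023.

[26] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, S. Ioannidis. Online submodular maximization via online convex optimization. *AAAI*, 2024.

[27] D. Woodruff, S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *SIAM J. Comput.*, 2007.

[28] Quasipolynomial-size private simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

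## A Notation Summary

| Symbol | Meaning |
|---|---|
| $N,K,d,T$ | library size, benchmark cache size, dimension, horizon |
| $\gamma,\ \alpha\lambda_a,\ \beta$ | admission cost, cold-path penalty, memory factor |
| $m,\ b,\ z$ | number of records, bits per record, database |
| $q,\ Q,\ A$ | number of servers, query set, bits per answer |
| $u_i,\ L_i,\ y_i$ | query, decoding map and share of server $i$ |
| $R,\ C^z,\ K_0$ | copies per answer, cache encoding $z$, its size |
| $\varepsilon,\ B$ | quality margin, repetitions per request |

## B Proofs of the Upper Bounds

**Lemma 4 (Lazy weights).** *Suppose the gains do not depend on the samples. Then in round $t$ the samples of Algorithm 1 are independent with law $\pi_t$, and each is redrawn with probability at most $2\eta\langle\pi_t,g_t\rangle$. For every $a\in\mathcal X$,*
$$\sum_tg_t(a)\le\frac{\ln|\mathcal X|}{\eta}+(1+\eta)\sum_t\langle\pi_t,g_t\rangle.$$

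*Proof.* After an update, a sample equals $a$ with probability
$$\frac{\pi_t(a)}{Z_t}+\frac{\pi_t(a)(e^{\eta g_t(a)}-1)}{Z_t}=\pi_{t+1}(a).$$
By convexity, $Z_t-1\le(e^\eta-1)\langle\pi_t,g_t\rangle\le\eta(1+\eta)\langle\pi_t,g_t\rangle$. This bounds the redraw probability. For the last claim, take logarithms in
$$1\ge\pi_{T+1}(a)=\frac{\exp(\eta\sum_tg_t(a))}{|\mathcal X|\prod_tZ_t}.\qquad\square$$

*Proof of Theorem 1(b).* Call a $K$-set *surviving* if it has contained a quality maximizer in every round so far. Start with a uniform $K$-set. Whenever the current set fails, redraw it uniformly from the survivors. The cache is then always uniform among the survivors.

If $n_t$ sets survive before round $t$, the failure probability in that round is $1-n_{t+1}/n_t\le\ln(n_t/n_{t+1})$. So the expected number of failures is at most $K\ln N$. Each costs at most $2+\gamma K$. $\square$

*Proof of Theorem 1(c).* Let $v_t$ be the indicator of the set $E_t$ of quality maximizers. Take $\kappa=2K$ and $\eta=1/2$. If $\pi_t(E_t)\le1/(2K)$ then $g_t=v_t$, and otherwise $g_t=0$. Let $U$ count the rounds of the first kind. Summing Lemma 4 over a perfect cache gives $U\le2K\ln N+3U/4$, so $U\le8K\ln N$.

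A round of the first kind costs at most $2+\gamma\beta/2$ in expectation. In any other round nothing is redrawn, and the cache avoids $E_t$ with probability at most $e^{-\beta/2}$. $\square$

*Proof of Theorem 2(a).* Write $\bar\lambda=\alpha\lambda_{\max}$. Take $\kappa=K$ and
$$v_t(a)=(\langle\theta_a,x_t\rangle-F_t(\emptyset))_+/\bar\lambda\in[0,1].$$
Then $F_t(C)-F_t(\emptyset)=\bar\lambda\max_{a\in C}v_t(a)$ for nonempty $C$. Define
$$V_t=\tau_t+K\langle\pi_t,g_t\rangle=\int_0^1\min\{1,K\pi_t(v_t>\tau)\}\,d\tau.$$
Since $\max_{a\in C}v_t(a)\le\tau_t+\sum_{a\in C}g_t(a)$, Lemma 4 gives
$$\mathrm{OPT}/\bar\lambda\le(1+\eta)\sum_tV_t+K\ln N/\eta.$$

For $x\in[0,1]$ we have $1-(1-x)^{\beta K}\ge(1-e^{-\beta})\min\{1,Kx\}$. Integrating over $\tau$, the expected benefit in round $t$ is at least $\bar\lambda(1-e^{-\beta})V_t$. The expected admission cost after the round is at most $2\eta\beta\gamma V_t$. Hence
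$$\mathbb E\,\mathrm{ALG}\ge\bigl(1-e^{-\beta}-2\eta\beta\gamma/\bar\lambda\bigr)\,\bar\lambda\sum_tV_t.$$
Take $\eta=\delta\bar\lambda/(\bar\lambda+2\beta\gamma)$. The bracket then lies in $[0,1]$, and substituting $\bar\lambda\sum_tV_t\ge(1-\eta)\mathrm{OPT}-\bar\lambda K\ln N/\eta$ proves the claim. $\square$

*Proof of Theorem 3(a).* By Lemma 4, WholeCache has expected regret at most $2K\ln N/\eta+2\eta(1+\gamma K)T$. Take $\eta^2=K\ln N/((1+\gamma K)T)$. If this exceeds $1$, use any fixed cache, whose regret is at most $2T$. $\square$

## C The Reduction from Private Information Retrieval

We first turn integer equations into contexts and show that reacting within a burst does not pay. We then construct the protocols and the library.

### C.1 Requests and Bursts

Suppose the adapters are divided into at most $D$ *blocks*, and each carries a string $\phi\in\{0,1\}^{D-1}$. An *equation request* assigns to each block at most $D$ linear equations in $\phi$. Coefficients and right-hand sides are integers of absolute value at most $D$. An adapter is *acceptable* if it satisfies the equations of its block. A block is *off* if its only equation is $0=1$.

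**Lemma 5 (Embedding).** *Let $d=D^3$ and $\varepsilon=D^{-6}$. There are parameters $\theta_a$, and a context for each equation request, such that acceptable adapters have quality $0$ and all others have quality at most $-\varepsilon$. Adapters in off blocks have quality exactly $-\varepsilon$.*

*Proof.* Put $\bar\phi=(1,\phi)$ and write each equation as $\langle\psi,\bar\phi\rangle=0$. For an adapter $a$ in block $h$, and for a given request, set
$$\theta_a=D^{-1}\,e_h\otimes\bar\phi\otimes\bar\phi,\qquad x=-D^{-5}\sum_{h'}\ \sum_{\psi\text{ in block }h'}e_{h'}\otimes\psi\otimes\psi.$$
Then $\|\theta_a\|_2\le1$. The sum defining $x$ has at most $D^2$ terms, each of norm at most $D^3$, so $\|x\|_2\le1$. Finally,
$$\langle\theta_a,x\rangle=-\varepsilon\sum_{\psi\text{ in block }h}\langle\psi,\bar\phi\rangle^2,$$
and each term of this sum is the square of an integer. $\square$

A cache *misses* a request if it has no acceptable adapter. From now on $\varepsilon\le\gamma$ and $\varepsilon\le\alpha\lambda_a$ for all $a$; this holds in each construction for large $K$. Then $F_t(C)\le-\varepsilon$ on a miss, and $F_t(C)=0$ otherwise. Put $B=\lfloor\gamma/\varepsilon\rfloor$, so that $\gamma/2\le\varepsilon B\le\gamma$.

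**Lemma 6 (Patching does not pay).** *Consider an interval in which every adapter is acceptable in at most $B$ rounds. Let $C$ be the cache in its first round. The policy's reward in the interval, less the cost of its later admissions in the interval, is at most $-\varepsilon$ times the number of requests that $C$ misses.*

*Proof.* If $C$ misses a request and the current cache does not, an acceptable adapter was admitted during the interval. Each admission accounts for at most $B$ such requests and costs $\gamma\ge\varepsilon B$. $\square$

### C.2 Retrieval Schemes

A *scheme* assigns to each database $z\in(\mathbb F_2^b)^m$ an answer $w^z(u)\in\{0,1\}^A$ for every query $u\in Q$. For each record $j$ and server $i\in[q]$, it specifies:

- a bijection $\omega\mapsto u_i(j,\omega)$ of $Q$;
- $\mathbb F_2$-linear maps $L_i(j,\omega):\{0,1\}^A\to\mathbb F_2^b$.

Neither depends on $z$. Suppressing $(j,\omega)$, the *shares* are $y_i=L_iw^z(u_i)$.

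The scheme is *additive* if $\sum_iy_i=z_j$. It is *pairwise* if there are fixed distinct $\zeta_1,\dots,\zeta_q\in\mathbb F_{2^b}$ such that $y_i-\zeta_iz_j$ does not depend on $i$. We identify fields of characteristic two with bit strings through a basis, and pad answers with zeros when convenient.

**Lemma 7 (Additive schemes; cf. [4, 19, 27]).** *Let $p\ge4$ be a power of two. There are additive schemes with $q=p-1$, $|Q|=p^n$ and either*

- *(a) $m=p^n$ and $A=b\,4^n\log_2p$, for any $b\ge1$; or*
- *(b) $m=\binom n{p-2}$, $b=1$ and $A=\log_2p$.*

*Proof.* First let $b=1$. In (a), index the records by $\mathbb F_p^n$, interpolate $z$ by a polynomial $f$ of degree at most $n(p-1)$, and put $s=n+1$. In (b), index them by the 0/1 vectors of weight $p-2$, let $f=\sum_jz_j\prod_{l:j_l=1}X_l$, and put $s=1$. In both cases $f(j)=z_j$ and $\deg f<qs$.

The answer to $u\in\mathbb F_p^n$ lists the coefficients of degree less than $s$ in $f(u+X)$. There are $\binom{2n}n\le4^n$ of them in (a), and one in (b).

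Let $\rho_1,\dots,\rho_q$ be the nonzero field elements and set $u_i=j+\rho_i\omega$. The univariate polynomial
$$f(j+Y\omega)=f\bigl(u_i+(Y-\rho_i)\omega\bigr)$$
has degree less than $qs$. Its remainder modulo $(Y-\rho_i)^s$ is a linear function of $w^z(u_i)$. By the Chinese remainder theorem, its value $z_j$ at $Y=0$ is a sum of linear functions of the $q$ answers. Apply to each summand an $\mathbb F_2$-linear map $\mathbb F_p\to\mathbb F_2$ that sends $1$ to $1$.

For larger $b$, run $b$ databases on the same queries. $\square$

We use the following theorem of Grolmusz [15]. For every fixed odd prime $q$ and all large $n$, there are $m\ge\exp(\Omega(\log^2n/\log\log n))$ vectors $\chi_1,\dots,\chi_m\in\{0,1\}^n$ with these properties: $\langle\chi_j,\chi_l\rangle\equiv0\pmod{2q}$ if and only if $j=l$, and every $\langle\chi_j,\chi_l\rangle$ is $0$ or $1$ modulo $q$.

**Lemma 8 (Pairwise schemes; cf. [12, 27]).** *Fix an odd prime $q$ and a positive multiple $b$ of $q-1$. For infinitely many $n$ there are pairwise schemes with either*

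- *(a) $|Q|=2^{bn}$, $m=2^{n-o(n)}$ and $A\le b\,2^{0.82n}$; or*
- *(b) $|Q|=q^n$, $m=n^{\omega(1)}$ and $A=b(n+1)$.*

*Proof.* Let $\mathbb F=\mathbb F_{2^b}$. Since $q$ divides $2^b-1$, this field has an element $\zeta$ of order $q$.

(a) Let $s$ be a power of two and $n=4s$. Index the records by the 0/1 vectors of weight $2s-1$, and let $f=\sum_jz_j\prod_{l:j_l=1}X_l$. Use the queries and answers of Lemma 7 with $\rho_i=\zeta^i$. Since $f$ is multilinear, an answer needs $\sum_{l<s}\binom nl\le2^{0.82n}$ field elements.

Write $f(j+Y\omega)=\sum_{l<2s}f_lY^l$, so that $f_0=z_j$. In characteristic two, $(Y-\rho_i)^s=Y^s-\rho_i^s$. The remainder available to server $i$ therefore has constant coefficient $z_j+\rho_i^sf_s$. Dividing by $\rho_i^s$ gives the share $y_i=\rho_i^{-s}z_j+f_s$. The elements $\rho_i^{-s}$ are distinct.

(b) Let $Q=\mathbb Z_q^n$ and $u_i=\omega+i\chi_j$. Define
$$w^z(u)=\sum_lz_l\,\zeta^{\langle\chi_l,u\rangle}(1,\chi_l)\in\mathbb F^{n+1}.$$
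Then
$$\langle w^z(u_i),(1,\chi_j)\rangle=\sum_lz_l\,\zeta^{\langle\chi_l,\omega\rangle+i\langle\chi_l,\chi_j\rangle}\bigl(1+\langle\chi_l,\chi_j\rangle\bigr).$$
Terms with odd $\langle\chi_l,\chi_j\rangle$ vanish. Every remaining term with $l\ne j$ has $\langle\chi_l,\chi_j\rangle\equiv1\pmod q$. Multiplying by $\zeta^{-i-\langle\chi_j,\omega\rangle}$ therefore gives $\zeta^{-i}z_j$ plus a quantity that does not depend on $i$. $\square$

### C.3 The Library

Given a scheme and a number $R$ of *copies*, the adapters are all tuples $(i,k,u,w)$. Here $i\in[q]$, $k$ is one of $R$ copy indices, $u\in Q$ and $w\in\{0,1\}^A$. A database defines the cache
$$C^z=\{(i,k,u,w^z(u)):\text{ all }i,k,u\},\qquad |C^z|=K_0:=qR|Q|.$$
We always have $K_0\le K$, and the library has $K_02^A$ adapters. The copies will let different blocks test different integer values, which is how a request tests a parity.

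The block of $(i,k,u,w)$ is $(i,k)$. Its string is a $\lceil\log_2K\rceil$-bit name of $u$ followed by $w$, padded with zeros. In a request for $(j,\omega)$, block $(i,k)$ *tests* $(G,r)$ if its equations are $u=u_i(j,\omega)$, imposed bit by bit, and $Gw=r$ over the integers. Below, $G$ has at most $b$ rows, and all entries of $G$ and $r$ lie in $[0,R]$. So Lemma 5 applies with
$$D=qR+A+b+\lceil\log_2K\rceil+1.$$

A *burst for record $j$* visits all $\omega\in Q$ in random order. For each $\omega$ it draws one request with fresh randomness and repeats it $B$ times. An adapter satisfies $u=u_i(j,\omega)$ for exactly one $\omega$. Hence Lemma 6 applies to every burst and every prefix of a burst.

## D Proof of Theorem 1(a)

Let $\Lambda$ be a positive integer. Take an additive scheme with $b=4\Lambda+1$, and put $M=16\Lambda^2$ and $R=8MA$. Given $z_j$, draw the request for $(j,\omega)$ as follows.

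1. Draw $\xi\in\mathbb F_2^b$ uniformly. Draw $c_1,\dots,c_q\in\mathbb F_2$ uniformly subject to $\sum_ic_i=\langle\xi,z_j\rangle+1$. Call the pair $(i,w)$ *refuting* if $\langle\xi,L_iw\rangle\ne c_i$.
2. Let $G_i$ be the 0/1 row vector representing $w\mapsto\langle\xi,L_iw\rangle$, plus twice an independent uniform vector from $\{0,\dots,M-1\}^A$. Then $G_iw\in\{0,\dots,2MA-1\}$, and $(i,w)$ is refuting exactly when $G_iw\not\equiv c_i\pmod2$.
3. Independently for each $i$, draw distinct copy indices $k_i(0),\dots,k_i(2MA-1)$ uniformly. For each $r\not\equiv c_i\pmod2$, block $(i,k_i(r))$ tests $(G_i,r)$. All other blocks are off.

**Lemma 9 (Miss probability).** *The cache $C^z$ never misses. If $\omega$ and $z_j$ are independent and uniform, every fixed cache $C$ with $q|C|/K_0\le\Lambda/2$ misses with probability at least $2^{-8\Lambda-3}$.*

*Proof.* The true shares satisfy $\sum_i\langle\xi,y_i\rangle=\langle\xi,z_j\rangle\ne\sum_ic_i$. So for some $i$ the true answer $w=w^z(u_i)$ is refuting. The adapter $(i,k_i(G_iw),u_i,w)\in C^z$ is then acceptable.

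Now fix $C$. We impose four events in turn.

*Step 1 (Total weight).* Define the weights
$$\nu_i(w)=\frac{|\{k:(i,k,u_i,w)\in C\}|}{R}.$$
Their sum has mean $q|C|/K_0$ over $\omega$. By Markov's inequality it is at most $\Lambda$ with probability at least $1/2$. Fix such an $\omega$.

*Step 2 (Heavy answers).* Call $(i,w)$ *heavy* if $\nu_i(w)>1/4$. There are at most $4\Lambda$ heavy pairs. The event that none is refuting is a homogeneous system of at most $4\Lambda$ linear equations in $(\xi,c)$. It has probability at least $2^{-4\Lambda}$ under the uniform law.

Given $\xi\ne0$, the vector $c$ is uniform, because $z_j$ is uniform. So the law of $(\xi,c)$ is within total variation $2^{-b}$ of uniform. The event therefore has probability at least $2^{-4\Lambda-1}$. Fix such a pair $(\xi,c)$.

*Step 3 (Light answers).* For $w\ne w'$, the randomness in $G_i$ gives $\Pr(G_iw=G_iw')\le1/M$. Hence
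$$\Sigma=\sum_i\sum_{w\ne w'}\nu_i(w)\nu_i(w')\,\mathbf 1\{G_iw=G_iw'\}$$
has mean at most $\Lambda^2/M=1/16$. So $\Sigma\le1/8$ with probability at least $1/2$. Fix such vectors $G_i$.

For a tested value $r$, let $\mu_{i,r}=\sum_{w:G_iw=r}\nu_i(w)$. Every pair in this sum is refuting, so none is heavy. Therefore $\mu_{i,r}^2\le\mu_{i,r}/4+1/8$, which gives $\mu_{i,r}\le1/2$.

*Step 4 (Copies).* Reveal the indices $k_i(r)$ of the tested values one at a time. At least $3R/4$ indices are available each time. At most $\mu_{i,r}R$ of them would make an adapter of $C$ acceptable. Since $1-x\ge e^{-2x}$ on $[0,2/3]$, the cache misses with probability at least
$$\prod_{i,r}\Bigl(1-\tfrac43\mu_{i,r}\Bigr)\ge e^{-8\Lambda/3}\ge2^{-4\Lambda}.$$

Multiplying the four probabilities proves the lemma. $\square$

*Proof of Theorem 1(a).* **Parameters.** Choose a power of two $p\to\infty$ slowly enough that $p^2\beta=o(\log K)$. Put $\Lambda=\lceil8p^2\beta\rceil$. Use Lemma 7(a) with the largest $n$ such that $K_0\le K$. Increasing $n$ by one multiplies $K_0$ by $4p$, so $K<4pK_0$. Every cache of size at most $\beta K$ therefore satisfies the hypothesis of Lemma 9.

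Since $4^n\le K^{2/\log_2p}$, all of $A$, $R$, $d$, $1/\varepsilon$, $\log N$ and $2^\Lambda$ are $K^{o(1)}$. It follows that $m=|Q|=K_0/(qR)=K^{1-o(1)}$. Also $N=K_02^A\ge K$.

**The stream.** Draw $z$ uniformly and present one burst for each record. This takes $T_0=B|Q|m\ge\gamma K^{2-o(1)}$ rounds. If $T<T_0$, truncate the stream. If $T>T_0$, append zero contexts. By Lemma 9, the stream is perfectly cacheable and $R^\star(T)=0$.

**The policy's loss.** The burst for record $j$ depends on the database only through $z_j$. So the policy's cache at the start of that burst is independent of $z_j$ and of the burst's other randomness. Lemmas 6 and 9 give
$$\mathbb E\,\mathrm{Regret}(T)\ge\varepsilon\,2^{-8\Lambda-3}\min\{T,T_0\}\ge K^{-o(1)}\min\{T,\gamma K^2\}.$$
Some fixed stream attains at least this average. $\square$

## E Proof of Theorem 2(b)

Choose an odd prime $q$ with $(1-1/q)^{q\beta}\ge e^{-\beta}-\delta/2$. Choose a multiple $b$ of $q-1$ with $q^22^{-b}\le\delta/2$. Take a pairwise scheme, set $K=K_0$, and set every cold-path penalty to $\varepsilon$.

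In a request for $(j,\omega)$, the *label* of $(i,k,u,w)$ is $L_iw-\zeta_iz_j\in\mathbb F_{2^b}$. Draw a uniform function $H:\mathbb F_{2^b}\to[q]$. An adapter of server $i$ is acceptable if it is *active* and $H$ maps its label to $i$. The two families of instances define activity differently.

**Family (i).** Let $R=1$. An adapter is active if $u=u_i$. In place of Lemma 5, use $d=N$, $\theta_a=e_a$ and $\varepsilon=N^{-1/2}$. The context is $-\varepsilon$ times the indicator vector of the unacceptable adapters.

**Family (ii).** Let the copy indices be $\mathbb Z_{A+1}^b$, so that $R=(A+1)^b$. Draw a uniform shift $\Delta\in\mathbb Z_{A+1}^b$, and let $r_k\in\{0,\dots,A\}^b$ represent $k+\Delta$. View $L_i$ as a 0/1 matrix. An adapter is active if $u=u_i$ and $L_iw=r_k$ over the integers.

Active adapters in block $(i,k)$ all have label $(r_k\bmod2)-\zeta_iz_j$. The block tests $(L_i,r_k)$ if $H$ maps this label to $i$, and is off otherwise. So this is an equation request.

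**Lemma 10 (Miss probability).** *In both families, $C^z$ never misses. If $\omega$ and $z_j$ are independent and uniform, every fixed cache of size at most $\beta K$ misses with probability at least $e^{-\beta}-\delta$.*

*Proof.* The cache $C^z$ has exactly one active adapter for each server. These adapters have a common label, so one of them is acceptable.

Let $X$ count the active adapters of the fixed cache. Each adapter is active with probability $1/(R|Q|)$, so $\mathbb EX\le q\beta$. Condition on $\omega$, and on $\Delta$ in family (ii). This determines the active set and leaves $(z_j,H)$ uniform.

Two active adapters of different servers have equal labels for exactly one value of $z_j$, because the $\zeta_i$ are distinct. So with probability at least $1-X^22^{-b}$, each label that occurs belongs to a single server. In that case the cache misses with probability at least $(1-1/q)^X$ over $H$.

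Since $X^2e^{-X/q}\le q^2$, the miss probability is at least $\mathbb E(1-1/q)^X-q^22^{-b}$. By Jensen's inequality, this is at least
$$(1-1/q)^{q\beta}-q^22^{-b}\ge e^{-\beta}-\delta.\qquad\square$$

*Proof of Theorem 2(b).* Draw $z$ uniformly and present one burst for each record, so that $T=B|Q|m$. Every request has an acceptable adapter, so $F_t(\emptyset)=-\varepsilon$. Therefore
$$\mathrm{OPT}=\varepsilon T\ge\frac{\gamma Km}{2qR}.\tag{1}$$
As before, the cache at the start of burst $j$ is independent of $z_j$. Lemmas 6 and 10 give $\mathbb E\,\mathrm{ALG}\le(1-e^{-\beta}+\delta)\mathrm{OPT}$.

For (i), use Lemma 8(a). Then $K=q2^{bn}$, $\log N=O(2^{0.82n})$ and $m=2^{n-o(n)}$. For large $n$, inequality (1) gives $\mathrm{OPT}\ge\gamma K^{1+1/(6b)}\log N$.

For (ii), use Lemma 8(b) with $Q$ replaced by $Q\times[2^{n^2}]$. The new coordinate is passed unchanged to every server and is ignored by the answers. Then $\log K=\Theta(n^2)$ and $A=O(n)$, so $N=K2^A=K^{1+o(1)}$. Moreover, $R$ and $d$ are $n^{O(1)}$, while $m=n^{\omega(1)}$. Inequality (1) gives the claim. $\square$

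## F Proof of Theorem 3(b) and (c)

Take an additive scheme with $b=1$, and let the copy indices be $\mathbb Z_R$ with $R=A+1$. Each burst now has its own independent uniform bit $\sigma$.

For each $\omega$, draw a uniform bit $\xi$, a uniform shift $\Delta\in\mathbb Z_R$, and bits $c_1,\dots,c_q$ uniform subject to $\sum_ic_i=\sigma$. Let $r_k\in\{0,\dots,A\}$ represent $k+\Delta$. Block $(i,k)$ tests $(L_i,r_k)$ if $\xi r_k\not\equiv c_i\pmod2$, and is off otherwise.

**Lemma 11 (Miss probability).** *Let $\omega$ be uniform. Averaged over $\sigma$, every fixed cache of size at most $K_0$ misses with probability at least $2^{-q}$. Given $\sigma$, the cache $C^z$ misses with probability*
$$2^{-q}\bigl(\mathbf 1\{\sigma=0\}+\mathbf 1\{\sigma=z_j\}\bigr),\tag{2}$$
*and its reward on a miss is exactly $-\varepsilon$.*

*Proof.* Call an adapter active if $u=u_i$ and $L_iw=r_k$ over the integers. The number $X$ of active adapters in the fixed cache depends only on $(\omega,\Delta)$, and $\mathbb EX\le q$. A miss requires $X$ homogeneous linear equations in the uniform vector $(\xi,c)$. So its probability is at least $\mathbb E2^{-X}\ge2^{-q}$.

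The cache $C^z$ has one active adapter for each server, and for that adapter $r_k\equiv y_i\pmod2$. It misses exactly when $c_i=\xi y_i$ for all $i$. Given $\xi$ and $\sigma$, this has probability $2^{1-q}\mathbf 1\{\sigma=\xi z_j\}$. Averaging over $\xi$ gives (2). On a miss, the active adapters lie in off blocks, so they have quality exactly $-\varepsilon$. $\square$

*Proof of Theorem 3(b) and (c).* **Filling the cache.** Add a block of $K-K_0$ filler adapters with distinct strings. This block is off in the requests above. Append to every burst, for each filler, $B$ requests for which only that filler is acceptable. A burst now has at most $BK$ rounds, and Lemma 6 still applies.

Suppose a cache of size at most $K$ omits $l$ fillers. It then has at most $K_0+l$ other adapters. Adding the fillers removes $lB$ misses, and deleting at most $l$ other adapters by a fixed rule adds at most $lB$. Hence, by Lemma 11, every fixed cache of size at most $K$ has at least $2^{-q}B|Q|$ expected misses per burst.

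**The stream.** Suppose $T\ge BKm$. Present $J=\lfloor T/(BKm)\rfloor$ bursts for each record, and fill the remaining rounds with zero contexts. By Lemma 6,
$$\mathbb E\,\mathrm{Net}(T)\le-\varepsilon\,2^{-q}B|Q|mJ.$$

In hindsight, let $z_j$ be the less frequent value of $\sigma$ among the bursts for record $j$, breaking ties arbitrarily. By Khintchine's inequality, its expected frequency is at most $J/2-\sqrt{J/8}$. Using $C^z$ together with all fillers, (2) gives
$$\mathbb E\,R^\star(T)\ge-\varepsilon\,2^{-q}B|Q|m\bigl(J-\sqrt{J/8}\bigr).$$
Subtracting, and using $J\ge T/(2BKm)$ and $\varepsilon B\ge\gamma/2$, we obtain
$$\mathbb E\,\mathrm{Regret}(T)\ge2^{-q-3}\,|Q|\sqrt{\frac{\varepsilon\gamma mT}{K}}.\tag{3}$$

**Part (b).** Use Lemma 7(a) with $p\to\infty$, $p=o(\log K)$, and the largest $n$ such that $K_0\le K$. As in Appendix D, $m=|Q|=K^{1-o(1)}$, while $2^q$, $d$, $1/\varepsilon$ and $\log N$ are $K^{o(1)}$. So (3) proves the claim for $T\ge BKm$.

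If $\gamma K^2\le T<BKm$, then $T\le\gamma K^{2+o(1)}$. In this range Theorem 1(a) gives regret $\gamma K^{2-o(1)}\ge K^{1-o(1)}\sqrt{\gamma T}$.

**Part (c).** Use Lemma 7(b) with $n=16p$ and $K=K_0$. Then $\log K=\Theta(p\log p)$ and $N=Kp\le K\log_2K$. The quantities $q$, $R$, $d$ and $1/\varepsilon$ are polylogarithmic in $K$.

We also have $16^{p-2}\le m\le2^{16p}=K^{o(1)}$. In particular, $BKm\le\gamma K^2$ for large $K$. Inequality (3) therefore gives
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{2^p\sqrt{\gamma KT}}{(\log K)^{O(1)}}.$$
Since $p=\Theta(\log K/\log\log K)$, the claim follows. $\square$
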